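# Trimming by estimated propensity scores without smoothing: bootstrap validity and lower bounds at almost every cut-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational studies are routinely trimmed by deleting units whose estimated propensity scores fall outside $[\alpha,1-\alpha]$. Yang and Ding smoothed this rule to justify the bootstrap, and conjectured that smoothing is unnecessary whenever the true score has no atom at the cut-offs. We determine how far their theory extends, for a correctly specified logistic model of fixed dimension with nondegenerate, square-integrable covariates and outcomes. First, for each such distribution and Lebesgue almost every $\alpha$, the unsmoothed weighting estimators are asymptotically normal and the bootstrap is consistent. No density or differentiability condition is needed. We also prove an exact local lower bound, which the augmented estimator attains when its linear outcome model is correct. Second, the conjecture as stated is false: the bootstrap can fail on any prescribed null set of cut-offs. Third, the root-$N$ rate can fail even where the bootstrap is consistent. The error is $o_p(N^{-1/2}\log\log N)$ at almost every cut-off, and examples show that no estimator can improve this worst-case rate in the local minimax sense. All results extend to the average treatment effect on the treated.

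*Some key words:* Bootstrap; Lack of overlap; Local minimax bound; Non-differentiable functional; Square function.

## 1 Introduction

Weighting estimators of causal effects are unstable when some propensity scores are near zero or one. A standard remedy is to delete the units with extreme estimated scores (Crump et al., 2009). Yang and Ding (2017) argued that the estimand should then be the average effect in the population defined by the true score, so that it does not vary with the sample. Inference must then account for the estimated boundary of that population. They did so by smoothing the inclusion indicator. For the unsmoothed estimators, they conjectured that the bootstrap works provided that the boundary has probability zero. A later version of their paper states this as a result.

Existing theory for this boundary effect relies on smoothness. Classical results on estimated parameters inside indicators require the population moment to be differentiable (Randles, 1982; Chen et al., 2003). For directionally differentiable maps, the bootstrap fails when the derivative is nonlinear (Dümbgen, 1993; Fang and Santos, 2019). Khan and Ugander (2024) isolated the boundary term in trimming and, because of its difficulty, recommended a sample-dependent estimand. Chen and Gao (2026) treated nonparametric scores, assuming a covariate density and a regular level set.

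In this article we keep a logistic propensity model, assume second moments, and impose no smoothness on the covariate distribution or the treatment effect. We show that a set of cut-offs can be bad for the bootstrap if and only if it is Lebesgue null. At almost every cut-off, we also give a lower bound for all estimators, which the unsmoothed augmented estimator attains under a correct linear outcome model.

These results do not follow from almost everywhere differentiability. We construct a distribution whose trimmed effect has unbounded difference quotients in the propensity parameter at every cut-off. The bootstrap survives because, at almost every cut-off, the trimmed effect is nearly linear at each small scale, although the slope may depend on the scale. At scale $N^{-1/2}$ the slope is $o(\log\log N)$, and this bound is sharp.

## 2 Notation

Let $\{X_i,A_i,Y_i(0),Y_i(1)\}_{i=1}^N$ be independent copies of $\{X,A,Y(0),Y(1)\}\sim P$. We observe the covariates $X\in\mathbb R^p$, the binary treatment $A$ and the outcome $Y=Y(A)$. The vector $X$ includes an intercept, so $|X|\ge1$. Write $\mu(a,X)=E\{Y(a)\mid X\}$, $\tau(X)=\mu(1,X)-\mu(0,X)$ and $e(u)=1/\{1+\exp(-u)\}$.

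**Assumption 1 (Unconfoundedness).** $Y(a)\perp A\mid X$ for $a=0,1$.

**Assumption 2 (Logistic model).** $\mathrm{pr}(A=1\mid X)=e(U)$, where $U=X'\theta^*$.

**Assumption 3 (Moments).** $E(XX')$ is finite and nonsingular. For $a=0,1$, $E\{Y(a)^2\}<\infty$ and $\mathrm{var}\{Y(a)\mid X\}>0$ almost surely.

For $\alpha\in(0,1/2)$, put $k=\log\{(1-\alpha)/\alpha\}$, $\omega(u)=1\{|u|\le k\}$ and $q=E\{\omega(U)\}$. We consider only cut-offs with $q>0$. The estimand is
$$\tau_\alpha=q^{-1}E\{\omega(U)\tau(X)\}=E\{\tau(X)\mid\alpha\le e(U)\le1-\alpha\}.$$
With $\hat\theta$ the maximum likelihood estimator, the trimmed estimator is
$$\hat\tau=\frac{\sum_i\omega(X_i'\hat\theta)D_i(\hat\theta,\hat\beta)}{\sum_i\omega(X_i'\hat\theta)},\qquad 
D(\theta,\beta)=X'(\beta_1-\beta_0)+\frac{A(Y-X'\beta_1)}{e(X'\theta)}-\frac{(1-A)(Y-X'\beta_0)}{1-e(X'\theta)}.$$
The *simple* estimator takes $\hat\beta=0$. The *augmented* estimator takes $\hat\beta_a$ to be the least squares coefficient in arm $a$. Our statements cover both unless we say otherwise, and $\beta^*$ is the probability limit of $\hat\beta$. Undefined estimators are set to zero.

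Let $\hat\tau^{\mathrm b}$ be obtained by repeating every step on $N$ units resampled with replacement. The bootstrap is *consistent* if
$$\sup_x\big|\mathrm{pr}(\hat\tau^{\mathrm b}-\hat\tau\le x\mid\text{data})-\mathrm{pr}(\hat\tau-\tau_\alpha\le x)\big|\to0$$
in probability. Write $G_Ng=N^{-1/2}\sum_i(g_i-Eg)$, and let $G_N^{\mathrm b}$ be its bootstrap version, centred at the sample mean. The standard normal density is $f_0$.

## 3 Main results

Let $S=X\{A-e(U)\}$ and $\mathcal I=E(SS')$. Define
$$m=\omega(U)\{D(\theta^*,\beta^*)-\tau_\alpha\},\qquad d=E(mS),\qquad\phi=q^{-1}(m-d'\mathcal I^{-1}S).$$
Then $E(\phi S)=0$, and $E(\phi^2)>0$ by Assumption 3. With $W=q^{-1}\{\tau(X)-\tau_\alpha\}$, the effect of a boundary $c$ at scale $t$ is measured by
$$B_t(c)=E\left[\frac{WX}{2t|X|}\,1\{|U-c|\le t|X|\}\right].\tag{1}$$

**Theorem 1.** *Under Assumptions 1–3, for almost every $\alpha$ there are nonrandom $t_N\in[N^{-1/2},2N^{-1/2}]$ such that the following hold, with*
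$$b_N=B_{t_N}(-k)-B_{t_N}(k),\qquad\sigma_N^2=E(\phi^2)+b_N'\mathcal I^{-1}b_N.$$

*(a) $N^{1/2}(\hat\tau-\tau_\alpha)=G_N(\phi+b_N'\mathcal I^{-1}S)+o_p(\sigma_N)$, and $N^{1/2}(\hat\tau-\tau_\alpha)/\sigma_N\to\mathcal N(0,1)$ in distribution.*

*(b) The bootstrap is consistent.*

*(c) $\sigma_N=o(\log\log N)$. If $E|X|^{2+\delta}<\infty$ for some $\delta>0$, then $b_N$ and $\sigma_N$ have finite limits.*

**Remark 1.** The exceptional set depends on $P$. An analyst avoids it with probability one by drawing $\alpha$ in advance from any density, such as the uniform density on $[0.099,0.101]$. Percentile intervals then have asymptotically correct coverage for $\tau_\alpha$.

**Remark 2.** The smoothed analogue of $b_N$ in Yang and Ding (2017) is $b_{1,\epsilon}$, where $\epsilon$ indexes their weight $\omega_\epsilon$. Their Remark 1 asserts that $b_{1,\epsilon}\to0$ as $\epsilon\to0$, which is not true in general. Take $X=(1,U)'$, $U\sim\mathcal N(0,1)$ and $\tau(X)=U$. Integration by parts shows that the first coordinate of $b_{1,\epsilon}$ is $E\{\omega_\epsilon(U)(U^2-1)\}/E\{\omega_\epsilon(U)\}$, which tends to $-2kf_0(k)/q$.

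No estimator avoids the boundary term. Define
$$\phi_0=\frac{\omega(U)}q\left[\tau(X)-\tau_\alpha+\frac{A\{Y-\mu(1,X)\}}{e(U)}-\frac{(1-A)\{Y-\mu(0,X)\}}{1-e(U)}\right]$$
and $\sigma_{0,N}^2=E(\phi_0^2)+b_N'\mathcal I^{-1}b_N$. Fix any $K>0$, and let $\ell(x)=\min(x^2,K)$.

**Theorem 2.** *Under Assumptions 1–3, for almost every $\alpha$ there are contiguous alternatives $Q_{N,z}$, $z\in\mathbb R^{p+1}$, satisfying the same assumptions, with the following property. For an estimator $\tilde\tau$, let $\mathcal R_{N,M}(\tilde\tau)$ be the average over the ball $|z|\le M$ of*
$$E_{Q_{N,z}}\,\ell\big[N^{1/2}\{\tilde\tau-\tau_\alpha(Q_{N,z})\}/\sigma_{0,N}\big].$$
*Then*
$$\liminf_{M\to\infty}\,\liminf_{N\to\infty}\,\inf_{\tilde\tau}\mathcal R_{N,M}(\tilde\tau)\ge\int\ell f_0.$$
*If both $\mu(a,X)$ are linear in $X$, the augmented estimator satisfies $\mathcal R_{N,M}(\hat\tau)\to\int\ell f_0$ for every $M$.*

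**Remark 3.** The bound covers smooth weighting with any choice of $\epsilon$, including data-dependent choices. Under a correct linear outcome model, smoothing therefore gives no first-order gain in local risk for $\tau_\alpha$ at almost every cut-off.

The next result disproves the conjecture and shows that "almost every" is the best possible qualification.

**Theorem 3.** *(a) For every Lebesgue null set $\mathcal Z\subset(0,1/2)$, there is a distribution satisfying Assumptions 1–3 for which the bootstrap is inconsistent at every $\alpha\in\mathcal Z$. It has $X=(1,U)'$, a bounded positive density for $U$, and a linear outcome model with normal errors.*

*(b) For every $\alpha$ and $\gamma>0$, there is a distribution satisfying Assumptions 1–3, with $X=(1,U)'$ and $U\sim\mathcal N(0,1)$, for which the 95% percentile interval has coverage below $\gamma$ for all large $N$.*

Finally, the rate in Theorem 1(c) is sharp.

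**Theorem 4.** *Let $1\le\kappa_N=o(\log\log N)$. There is a distribution $P$ satisfying Assumptions 1–3, with*
$$X=(1,U,Z)',\quad U\sim\mathcal N(0,1),\quad E(Z\mid U)=0,\quad E(Z^2\mid U)=1,\quad Y(a)=aZ+\nu,$$
*where $\nu$ is independent standard normal noise, such that the following hold.*

*(a) For almost every $\alpha$, $\limsup_N\sigma_N/\kappa_N=\infty$.*

*(b) Let $P_N$ differ from $P$ only in having propensity score $e(U+N^{-1/2}Z)$. For every $\alpha\in(0,1/2)$, there are infinitely many $N$ for which*
$$\inf_{\tilde\tau}\max_{Q\in\{P,P_N\}}\mathrm{pr}_Q\big\{|\tilde\tau-\tau_\alpha(Q)|\ge\kappa_NN^{-1/2}\big\}\ge3/8.$$

**Remark 4.** Part (b) holds even if the covariate distribution and the conditional outcome distributions are known. The smoothed variance formula gives no warning in this example: symmetry gives $b_{1,\epsilon}=0$ for every $\epsilon$. By Theorem 1, the bootstrap nevertheless tracks the unbounded factor $\sigma_N$ at almost every cut-off.

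## 4 Average treatment effect on the treated

For the treated population, Yang and Ding (2017) proposed trimming only the large scores. The estimand $E\{\tau(X)\mid A=1,\ e(U)\le1-\alpha\}$ and its estimators are those of Section 2 with
$$\omega(u)=e(u)1\{u\le k\}.\tag{2}$$
Let $B_t^{e}$ be (1) with $W$ replaced by $We(U)$.

**Theorem 5.** *Theorems 1–4 hold for the weight (2), with*
$$b_N=E\big[We(U)\{1-e(U)\}X\,1\{U\le k\}\big]-B^{e}_{t_N}(k).$$

## 5 Discussion

Our positive results hold for each fixed distribution, and we do not claim uniformity. They concern the bootstrap distribution, so they justify intervals and standard errors based on its quantiles. We do not claim convergence of its second moment. They also do not cover a particular cut-off such as $0.1$, or one estimated from the data. Smoothing may still give higher-order gains, and a fixed amount of smoothing defines a different estimand, to which our lower bounds do not apply.

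# Supplementary Material

Bootstrap remainders refer to the joint law of the data and the resample. By Markov's inequality, an $o_p(1)$ term in this sense is also conditionally negligible in probability. Dyadic intervals have the form $[j2^{-n},(j+1)2^{-n})$. Constants $C$ may change from line to line.

## S1 Three lemmas

Define
$$\Psi(v)=E\{W\omega(U+v'X)\},\qquad\Psi_N(v)=N^{1/2}\Psi(N^{-1/2}v),$$
so that $\Psi(0)=0$. Let $V_N=N^{1/2}(\hat\theta-\theta^*)$ and $V_N^{\mathrm b}=N^{1/2}(\hat\theta^{\mathrm b}-\theta^*)$.

**Lemma S1.** *Under Assumptions 1–3, if $\mathrm{pr}(|U|=k)=0$, then $V_N=\mathcal I^{-1}G_NS+o_p(1)$ and*
$$N^{1/2}(\hat\tau-\tau_\alpha)=\{1+o_p(1)\}\{G_N\phi+\Psi_N(V_N)+o_p(1)\}.$$
*The same holds with $(\hat\tau,V_N,G_N)$ replaced by $(\hat\tau^{\mathrm b},V_N^{\mathrm b},G_N+G_N^{\mathrm b})$.*

*Proof.* The log likelihood is concave, and its gradient at $\theta^*$ is $O_p(N^{1/2})$. Its averaged Hessian converges uniformly on compact sets, since the summands are continuous and dominated by $|X|^2$. This gives the expansion of $V_N$. The bootstrap law of large numbers and central limit theorem give that of $V_N^{\mathrm b}$. Both $\hat\beta$ and $\hat\beta^{\mathrm b}$ tend to $\beta^*$.

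Let $m_{\theta,\beta}=\omega(X'\theta)\{D(\theta,\beta)-\tau_\alpha\}$. Each of $\omega$, $\omega/e$ and $\omega/(1-e)$ is a difference of bounded monotone functions. For bounded $\beta$, $m_{\theta,\beta}$ is therefore a finite linear combination, with bounded coefficients, of terms $w(X'\theta)g(X,A,Y)$. Here $w$ is a fixed bounded monotone function and $g$ is a fixed square-integrable function. These terms form VC-subgraph classes, so $\{m_{\theta,\beta}\}$ is Donsker (van der Vaart and Wellner, 1996, §§2.6, 2.10). The bootstrap empirical process of a Donsker class has conditionally the same weak limit (Giné and Zinn, 1990).

By dominated convergence, $m_{\theta,\beta}\to m$ in $L^2$ as $(\theta,\beta)\to(\theta^*,\beta^*)$. We may thus replace the estimated function by $m$ inside both empirical processes.

Conditioning on $X$ gives
$$E(m_{\theta,\beta})=q\Psi(\theta-\theta^*)+E\left[\omega(X'\theta)\{e(U)-e(X'\theta)\}\left\{\frac{\mu(1,X)-X'\beta_1}{e(X'\theta)}+\frac{\mu(0,X)-X'\beta_0}{1-e(X'\theta)}\right\}\right]$$
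and
$$d=E\Big(\omega(U)X\big[\{1-e(U)\}\{\mu(1,X)-X'\beta_1^*\}+e(U)\{\mu(0,X)-X'\beta_0^*\}\big]\Big).$$
By dominated convergence, the second term of $E(m_{\theta,\beta})$ is $-d'(\theta-\theta^*)+o(|\theta-\theta^*|)$ as $(\theta,\beta)\to(\theta^*,\beta^*)$. Finally, the averaged denominators of $\hat\tau$ and $\hat\tau^{\mathrm b}$ tend to $q$. ∎

The next lemma concerns an arbitrary random triple $(W,U,X)$ with $|X|\ge1$ and $E(|W||X|)<\infty$. With $B_t$ as in (1), define
$$r_t(c,v)=t^{-1}E\big[W\big(1\{U+tv'X\le c\}-1\{U\le c\}\big)\big]+v'B_t(c),$$
$$R_t(c)=t^{-1}E\big[|W|\,1\{|U-c|\le t|X|\}\big].$$

**Lemma S2.** *For almost every $c\in\mathbb R$:*

*(a) $\displaystyle\int_0^\infty\!\!\int_{\mathbb R^p}\min\{1,r_t(c,v)^2\}\exp(-|v|^2)\,dv\,\frac{dt}t<\infty$.*

*(b) $2|B_t(c)|\le R_t(c)=o\{\log\log(1/t)\}$ as $t\to0$.*

*(c) If $E(|W||X|^{1+\delta})<\infty$ for some $\delta>0$, then $B_t(c)$ has a finite limit as $t\to0$.*

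Part (a) is the main step. It measures affine approximation by a square function, in the spirit of Dorronsoro (1985), and uses the Calderón–Zygmund decomposition and a Marcinkiewicz integral (Stein, 1970, Ch. I). The quantity $R_t$ is an analogue of the counting function in Assani et al. (2005). Parts (b) and (c) use summation of weak-$L^1$ bounds, an idea that Demeter and Quas (2004) applied to that function.

*Proof.* By linearity, assume $W\ge0$.

(a) *Step 1: a kernel with mean zero.* We have $r_t(c,v)=E[Wt^{-1}\psi_X\{(c-U)/t\}]$, where
$$\psi_x(y)=1\{y\ge v'x\}-1\{y\ge0\}+\frac{v'x}{2|x|}1\{|y|\le|x|\}.$$
This step function has integral zero and total variation at most $2+|v|$. It satisfies $\int|\psi_x|\le2|v||x|$ and $\int|y\psi_x(y)|\,dy\le(1+|v|)^2|x|^2$. Its Fourier transform therefore obeys
$$|\hat\psi_x(s)|\le\min\{(2+|v|)/|s|,\ (1+|v|)^2|x|^2|s|\}.$$
Splitting at $|s|=1/|x|$ yields
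$$\int_{\mathbb R}|\hat\psi_x(s)|^2\frac{ds}{|s|}\le5(1+|v|)^4|x|^2.\tag{S1}$$

*Step 2: decomposition.* Let $\pi(du)=E(W|X|;U\in du)$, with total mass $\|\pi\|$. Fix $\lambda>0$. Let $\{J\}$ be the maximal dyadic intervals with $\pi(J)>\lambda|J|$, and let $\Omega$ be their union. Then $\sum|J|\le\|\pi\|/\lambda$ and $\pi(J)\le2\lambda|J|$. Every dyadic interval $I$ meeting $\Omega^c$ has $\pi(I)\le\lambda|I|$, so on $\Omega^c$ the measure $\pi$ has a density bounded by $\lambda$.

Set $\tilde U=U$ if $U\notin\Omega$. If $U\in J$, draw $\tilde U$ uniformly from $J$ using independent randomness. The measure $E(W|X|;\tilde U\in du)$ then has a density $g\le2\lambda$, so $\int g^2\le2\lambda\|\pi\|$. Let $\tilde r_t$ be $r_t$ with $\tilde U$ in place of $U$.

*Step 3: the bounded part.* Let $\Pi_u$ be the conditional law of $X$ given $\tilde U=u$, under the measure weighted by $W|X|$. Put
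$$h_s(u)=g(u)\int|x|^{-1}\hat\psi_x(s)\,\Pi_u(dx).$$
The Fourier transform of $\tilde r_t(\cdot,v)$ at frequency $\zeta$ is
$$E\{W\exp(-i\zeta\tilde U)\hat\psi_X(t\zeta)\}=\hat h_{t\zeta}(\zeta).$$
Apply Plancherel's identity, substitute $s=t\zeta$, and apply Plancherel's identity again:
$$\int_0^\infty\!\!\int\tilde r_t^2\,dc\,\frac{dt}t\le\frac1{2\pi}\int_{\mathbb R}\!\int|\hat h_s(\zeta)|^2d\zeta\,\frac{ds}{|s|}=\int_{\mathbb R}\!\int|h_s(u)|^2du\,\frac{ds}{|s|}\le5(1+|v|)^4\!\int g^2.\tag{S2}$$
The last inequality follows from Jensen's inequality and (S1).

*Step 4: the remainder.* Let $\Omega^*$ be the union of the concentric triples of the intervals $J$. For $c\notin\Omega^*$, the distance $d_J$ from $c$ to $J$ is at least $|J|$. Suppose that $U\in J$. A jump of $\psi_X$ at $y$ affects $\psi_X\{(c-U)/t\}-\psi_X\{(c-\tilde U)/t\}$ only if $t|y|\in[d_J,d_J+|J|]$. The integral of $t^{-2}$ over these $t$ is at most $|y||J|/d_J^2$.

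The sum of $|y|$ times the jump size, over all jumps, is at most $2|v||X|$. Hence
$$\int_0^\infty|r_t-\tilde r_t|\frac{dt}t\le2|v|\sum_J\frac{\pi(J)|J|}{d_J^2}.\tag{S3}$$
The integral of the right side over $c\notin\Omega^*$ is at most $4|v|\|\pi\|$.

Since $\min(1,r_t^2)\le2\tilde r_t^2+2|r_t-\tilde r_t|$, (S2), (S3) and Fubini's theorem give (a) for almost every $c\notin\Omega^*$. Now let $\lambda\to\infty$, noting that $|\Omega^*|\le3\|\pi\|/\lambda$.

(b) For $j\ge1$, define
$$\pi_j(du)=E(W|X|;\ 2^{j-1}\le|X|<2^j,\ U\in du),\qquad\pi_j^*(c)=\sup_{r>0}\frac{\pi_j[c-r,c+r]}{2r}.$$
The $j$th shell contributes at most $\min\{4\pi_j^*(c),\,t^{-1}2^{1-j}\|\pi_j\|\}$ to $R_t(c)$. Thus
$$R_t(c)\le4\sum_{j\le1+\log_2(1/t)}\pi_j^*(c)+\|\pi\|.\tag{S4}$$
The Hardy–Littlewood inequality states that $|\{\pi_j^*>y\}|\le C\|\pi_j\|/y$. For a bounded interval $I$ and $w_j>0$, integrating the tail over $[j^{-2},1]$ gives
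$$\int_I\min(1,w_j\pi_j^*)\,dc\le|I|j^{-2}+Cw_j\|\pi_j\|\log j.\tag{S5}$$
Take $w_j=1/\log(j+1)$. The right side is summable and each $\pi_j^*$ is finite almost everywhere, so $\sum_jw_j\pi_j^*<\infty$ almost everywhere. Kronecker's lemma gives $\sum_{j\le n}\pi_j^*=o(\log n)$, and (b) follows from (S4).

(c) Now $\sum_j\|\pi_j\|\log j<\infty$, so (S5) with $w_j=1$ gives $\sum_j\pi_j^*<\infty$ almost everywhere. By dominated convergence, it suffices to treat one shell and the positive or negative part of one coordinate of $WX$.

Divide the shell into finitely many subshells on which $|X|$ varies by a factor of at most $1+1/n$. The contribution of each lies between $(1+1/n)^{-1}$ and $1+1/n$ times symmetric difference quotients of a finite measure. These quotients converge almost everywhere to its Lebesgue derivative. Letting $n\to\infty$ proves (c). ∎

Lemma S2(a) controls the remainder only for most $v$. We therefore need the estimated parameter to be spread out on a fine scale.

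**Lemma S3.** *Let $\eta=N^{-1/4}$, and let $V$ be $V_N$ or $V_N^{\mathrm b}$. Under Assumptions 2 and 3, there are events $E_N$ with $\mathrm{pr}(E_N)\to1$ such that, for each $M$ and all large $N$,*
$$\sup_{|v|\le M}\mathrm{pr}(E_N,\ |V-v|\le\eta)\le C\eta^p.$$

*Proof.* Let $n_i$ be the resampling counts, with $n_i=1$ for the original sample, and put $L=1+E|X|^2$. Let $E_N$ be the event that the maximum likelihood estimator exists, $\sum n_i|X_i|^2\le LN$, and at least $N/4$ counts equal one. The bootstrap fraction of unit counts tends to $\exp(-1)$, so $\mathrm{pr}(E_N)\to1$.

Put $\theta=\theta^*+N^{-1/2}v$ and $S_i(\theta)=X_i\{A_i-e(X_i'\theta)\}$. On $E_N\cap\{|V-v|\le\eta\}$, the score equation gives
$$\Big|\sum_in_iS_i(\theta)\Big|\le r:=L\eta N^{1/2}.$$
Condition on the counts and on the units with $n_i\ne1$. It remains to bound the probability that a sum of $n\ge N/4$ independent copies of $S_1(\theta)$ lies in a given ball of radius $r$.

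Let $F_\theta=S_1(\theta)-S_2(\theta)$. For a large constant $L'$, the matrix $E(F_\theta F_\theta';\ |X_1|,|X_2|\le L')$ is uniformly positive definite near $\theta^*$. Since $\cos x\le1-x^2/4$ on $[-1,1]$, the characteristic function $\chi$ of $S_1(\theta)$ satisfies
$$|\chi(s)|^2=E\cos(s'F_\theta)\le\exp(-c|s|^2),\qquad|s|\le1/(2L'),$$
for some $c>0$. By the inequality of Esseen (1968), the probability of any ball of radius $r$ is at most $Cr^p\int_{|s|\le1/r}|\chi(s)|^n\,ds$. As $r\to\infty$, this is eventually at most $C(r/n^{1/2})^p\le C\eta^p$. ∎

## S2 Proof of Theorem 1

Although $W$ depends on $\alpha$, it is a linear combination of $\tau(X)$ and $1$. Also $\omega(u)=1\{u\le k\}+1\{-u\le k\}-1$. Apply Lemma S2 with each of the weights $\tau(X)$ and $1$ to each of $(U,X)$ and $(-U,-X)$. Its moment condition follows from the Cauchy–Schwarz inequality. Fix $k$ outside the four exceptional sets and such that $\mathrm{pr}(|U|=k)=0$.

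Let $\rho(t)$ be the sum of the four inner integrals in Lemma S2(a). Since $\int\rho(t)\,dt/t<\infty$, we can choose $t_N\in[N^{-1/2},2N^{-1/2}]$ with $\rho(t_N)\to0$. Part (c) of the theorem follows from Lemma S2(b) and (c).

Define $\Delta_N(v)=\Psi_N(v)-b_N'v$. With $l_N=N^{1/2}t_N\in[1,2]$, this is a fixed linear combination of the four functions $l_Nr_{t_N}(k,v/l_N)$. Therefore
$$\Delta_N\to0\quad\text{in Lebesgue measure on bounded sets.}\tag{S6}$$

Let $V$ be $V_N$ or $V_N^{\mathrm b}$, and let $\tilde V=V+\eta\Theta$, with $\Theta$ independent and uniform on the unit ball. The sequence $\tilde V$ is tight. By Lemma S3, its law restricted to $E_N$ has a density bounded by $C$ on each fixed ball, for large $N$. Hence (S6) implies $\Delta_N(\tilde V)=o_p(1)$.

Next, $|\Delta_N(V)-\Delta_N(\tilde V)|\le\eta|b_N|+w_N(\tilde V)$, where
$$w_N(v)=N^{1/2}\sum_{c=\pm k}E\big[|W|\,1\{|N^{1/2}(U-c)+v'X|\le\eta|X|\}\big].$$
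For fixed $(U,X)$, each indicator confines $v$ to a slab of width $2\eta$. This slab misses the ball $|v|\le M$ unless $|U-c|\le(M+1)N^{-1/2}|X|$. By Lemma S2(b),
$$\int_{|v|\le M}w_N(v)\,dv\le C_M\,\eta\sum_{c=\pm k}R_{(M+1)N^{-1/2}}(c)\to0.$$
The density bound now gives $w_N(\tilde V)=o_p(1)$. Since $\eta|b_N|\to0$, we conclude that $\Delta_N(V)=o_p(1)$.

Put $g_N=(\phi+b_N'\mathcal I^{-1}S)/\sigma_N$. Lemma S1 gives
$$N^{1/2}(\hat\tau-\tau_\alpha)/\sigma_N=G_Ng_N+o_p(1),\qquad N^{1/2}(\hat\tau^{\mathrm b}-\hat\tau)/\sigma_N=G_N^{\mathrm b}g_N+o_p(1).$$
The function $g_N$ has variance one and is a linear combination, with bounded coefficients, of the fixed vector $(\phi,S')'$. The central limit theorem for this vector and its bootstrap version prove (a) and (b). ∎

## S3 Proof of Theorem 2

We follow the Hájek–Le Cam argument, using average risk because (S6) holds only in measure. Fix $k$ as in Section S2.

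Write $\phi_0=g_1(X)+g_2(X,A,Y)$, where $g_1=\omega(U)W$. Truncate both functions at $\pm N^{1/4}$. Centre the first, and centre the second conditionally on $(X,A)$, to obtain $g_{1,N}$ and $g_{2,N}$.

Let $\mathcal J=\mathrm{diag}\{E(\phi_0^2),\mathcal I\}$ and $(h,v')'=\mathcal J^{-1/2}z$. Define $Q_{N,z}$ by three changes to $P$:

- Multiply the law of $X$ by $1+N^{-1/2}hg_{1,N}(x)$.
- Multiply the law of $Y(a)$ given $X=x$ by $1+N^{-1/2}hg_{2,N}(x,a,y)$.
- Replace $\theta^*$ by $\theta^*+N^{-1/2}v$.

Take $A$, $Y(0)$ and $Y(1)$ to be independent given $X$. The two multipliers tend uniformly to one for $|z|\le M$, so Assumptions 1–3 hold for large $N$.

The family is differentiable in quadratic mean with score $z's$, where $s=\mathcal J^{-1/2}(\phi_0,S')'$ has identity covariance. The log likelihood ratio is consequently
$$z'G_Ns-|z|^2/2+o_p(1),\tag{S7}$$
and the alternatives are contiguous.

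Under $Q_{N,z}$, the conditional effect is $\tau(X)+N^{-1/2}h\delta_N(X)$, where
$$\delta_N(X)\to\delta(X)=\frac{\omega(U)}q\left[\frac{\mathrm{var}\{Y(1)\mid X\}}{e(U)}+\frac{\mathrm{var}\{Y(0)\mid X\}}{1-e(U)}\right]$$
in $L^1$. Since $E(g_1^2)+q^{-1}E\{\omega(U)\delta(X)\}=E(\phi_0^2)$, substitution in the estimand gives
$$N^{1/2}\{\tau_\alpha(Q_{N,z})-\tau_\alpha\}=\{1+o(1)\}\{\Psi_N(v)+hE(\phi_0^2)+o(1)\}.$$

Let $a_N=\mathcal J^{-1/2}\{E(\phi_0^2),b_N'\}'/\sigma_{0,N}$, a unit vector. By (S6), every subsequence has a further subsequence along which $a_N\to a$ and $\Delta_N\to0$ almost everywhere. Along it, for almost every $z$,
$$N^{1/2}\{\tau_\alpha(Q_{N,z})-\tau_\alpha\}/\sigma_{0,N}\to a'z.\tag{S8}$$

Write $\operatorname{av}_z$ for the average over $|z|\le M$. Truncate the likelihood ratio at a constant $C$. Because $\ell$ is bounded and Lipschitz, (S7) and (S8) give
$$\inf_{\tilde\tau}\mathcal R_{N,M}(\tilde\tau)\ge E\Big[\inf_y\operatorname{av}_z\,\ell(y-a'z)\min\{C,\exp(z'G_Ns-|z|^2/2)\}\Big]-o(1).$$
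The expression in brackets is a bounded continuous function of $G_Ns$. Let $N\to\infty$ and then $C\to\infty$. The limit is the Bayes risk for estimating $a'z$ from one $\mathcal N(z,I)$ observation, with $z$ uniform on the ball.

By rotation invariance, this risk does not depend on $a$. As $M\to\infty$, the posterior approaches a normal law with identity covariance, in total variation and in probability. The Bayes risk thus tends to $\inf_y\int\ell(y-x)f_0(x)\,dx=\int\ell f_0$. This proves the lower bound.

Under a linear outcome model, the augmented estimator has $\phi=\phi_0$. Theorem 1 then gives $N^{1/2}(\hat\tau-\tau_\alpha)/\sigma_{0,N}=a_N'G_Ns+o_p(1)$. Along the subsequence, Le Cam's third lemma gives the limit $\mathcal N(a'z,1)$ under $Q_{N,z}$. Now (S8) and dominated convergence give $\mathcal R_{N,M}(\hat\tau)\to\int\ell f_0$. ∎

## S4 Proof of Theorem 3

(a) We use nested covers, as in classical constructions of non-differentiable Lipschitz functions (Zahorski, 1946). Let $\mathcal K\subset(0,\infty)$ be the null set of values of $k$ corresponding to $\mathcal Z$. Cover it by a family $\mathcal D_1$ of disjoint dyadic intervals in $[0,\infty)$ of length at most one. For each $I\in\mathcal D_n$, cover $\mathcal K\cap I$ by disjoint dyadic subintervals of total length at most $|I|/8$. These subintervals form $\mathcal D_{n+1}$.

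On the part of $I\in\mathcal D_n$ not covered by $\mathcal D_{n+1}$, let $g=1$ in the left half of $I$ and $g=-1$ in the right half. Let $g=0$ at all points not assigned a value in this way. The average of $g$ is then at least $1/2$ on the left half of each $I$, and at most $-1/2$ on the right half.

Give $U$ a density proportional to $f_0(u)\{1+g(u)/2\}$. Set $\theta^*=(0,1)'$ and $Y(a)=aU+\nu$, with independent standard normal $\nu$.

Fix $k\in\mathcal K$, and let $s_n\to0$ be the length of the interval of $\mathcal D_n$ containing $k$. The functions $y\mapsto\int_0^yg(k+s_nx)\,dx$ are 1-Lipschitz, so a subsequence converges locally uniformly to a function $H$. This limit rises by at least $1/4$ over one interval and falls by at least $1/4$ over the next, so it is not affine.

Take $N=s_n^{-2}$ along this subsequence. Under the parameter $\theta^*+s_nv$, the upper endpoint of the retained interval is $k-s_n(v_1+kv_2)+O(s_n^2)$. Also $g$ vanishes near $-k$. Hence, locally uniformly,
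$$\Psi_N(v)\to l'v+c_0H(-v_1-kv_2)$$
for a vector $l$ and a constant $c_0$. The constant is a positive multiple of $k-\tau_\alpha$, so $c_0>0$.

Put $\xi_N=-(1,k)\mathcal I^{-1}G_NS$ and $\zeta_N=G_N(\phi+l'\mathcal I^{-1}S)$. They converge jointly to a centred normal pair $(\xi,\zeta)$ with $\mathrm{var}(\xi)>0$. Let $\mathcal L_x$ be the law of
$$\zeta+c_0\{H(x+\xi)-H(x)\}.$$
By Lemma S1, the law of $N^{1/2}(\hat\tau-\tau_\alpha)$ tends to $\mathcal L_0$. Since $H$ is Lipschitz, the same lemma shows that the conditional law of $N^{1/2}(\hat\tau^{\mathrm b}-\hat\tau)$ is within $o_p(1)$ of $\mathcal L_{\xi_N}$ in Lévy distance. This is the mechanism identified by Dümbgen (1993).

Suppose that the bootstrap were consistent. The map $x\mapsto\mathcal L_x$ is continuous and $\xi$ has full support, so $\mathcal L_x=\mathcal L_0$ for all $x$. Comparing means shows that $E\{H(x+\xi)\}-H(x)$ is constant.

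The bounded derivative of $H$ therefore equals its convolution with the density of $\xi$, almost everywhere. After $j$ such convolutions, its Lipschitz constant is $O(j^{-1/2})$. The derivative is thus constant and $H$ is affine, a contradiction.

(b) Let $\theta^*=(0,1)'$. For $0<\delta<k$, take $Y(a)=a\tau(X)+\nu$ with
$$\tau(X)=\delta^{-1/2}\,\mathrm{sign}(U-k)\,1\{|U-k|\le\delta\}.$$
Since $E\{\tau(X)^2\}\le1$, the quantities $\tau_\alpha$, $\beta^*$ and $E(\phi^2)$ are bounded uniformly in $\delta$. For fixed $\delta$, locally uniformly,
$$\Psi_N(v)\to l'v+\delta^{-1/2}q^{-1}f_0(k)|v_1+kv_2|,$$
where $l$ is also bounded uniformly in $\delta$.

By Lemma S1, $N^{1/2}(\hat\tau^{\mathrm b}-\tau_\alpha)$ converges unconditionally to $\zeta+\delta^{-1/2}q^{-1}f_0(k)|\xi|$. Here $\zeta$ is centred with bounded variance, and $\xi$ has a nondegenerate normal law that does not depend on $\delta$. Hence $\limsup_N\mathrm{pr}(\hat\tau^{\mathrm b}\le\tau_\alpha)\to0$ as $\delta\to0$.

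The percentile interval covers $\tau_\alpha$ only if $\mathrm{pr}(\hat\tau^{\mathrm b}\le\tau_\alpha\mid\text{data})\ge0.025$. By Markov's inequality, its coverage is at most $40\,\mathrm{pr}(\hat\tau^{\mathrm b}\le\tau_\alpha)$. Choosing $\delta$ small proves (b). ∎

## S5 Proof of Theorem 4

Assani et al. (2005) showed that their counting maximal function can be infinite almost everywhere. We need an example of the same kind that works at every point and whose growth is quantified in terms of the scale.

*Step 1: a digit construction.* Let $L\ge1$, $T=2^L$, $s_0=0$ and $s_j=2^{j-1}$ for $j\ge1$. With $\mathrm{dig}_n(u)=\lfloor2^nu\rfloor\bmod2$, define
$$h_{L,0}(u)=\sum_{j=0}^{L-1}2^j\,\mathrm{dig}_{2T-s_j}(u),\qquad h_{L,1}(u)=T-1-h_{L,0}(u).$$
These two $L$-bit integers have complementary bits. Fix $k>0$, and choose $h\in\{h_{L,0},h_{L,1}\}$ so that $h(k)$ has at least $L/2$ zero bits. Put $t=2^{-2T-h(k)}$.

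For $h(k)<n<T$, let $J_n\subset[0,k+1]$ be the dyadic interval of length $t2^n$ containing $k$. We claim that
$$\sum_{h(k)<n<T}\frac{|\{u\in J_n:h(u)=n\}|}{|J_n|}\ge\frac L{16}.\tag{S9}$$

Write $r=n-h(k)$, so that $|J_n|=2^{-(2T-r)}$. For $u$ uniform on $J_n$, bit $i$ of $h(u)$ equals that of $h(k)$ if $s_i\ge r$. The bits with $s_i<r$ are independent fair coins.

Suppose that bit $j$ of $h(k)$ is zero. Consider the integers $n$ that agree with $h(k)$ above bit $j$ and have bit $j$ equal to one. They are $2^j$ consecutive integers with $0<r<2^{j+1}$, and at least half of them have $r>s_j$. For each of the latter, bits $0,\ldots,j$ are random on $J_n$ and all bits above $j+1$ are constant. The corresponding term of (S9) is therefore at least $2^{-j-2}$.

Each zero bit thus contributes at least $1/8$. Different zero bits give disjoint sets of integers $n$, which proves (S9).

*Step 2: the distribution.* Choose $L_1<L_2<\cdots$, with $T_i=2^{L_i}$, such that $\kappa_N\le4^{-i}\log\log N$ for all $N\ge2^{4T_i}$. Let $U\sim\mathcal N(0,1)$ and $\theta^*=(0,1,0)'$.

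If $U<0$, set $|Z|=1$. If $U\ge0$, independently select $(i,\iota)\in\{1,2,\ldots\}\times\{0,1\}$ with probability $2^{-i-1}$, and put $n=h_{L_i,\iota}(U)$. Then set $|Z|=2^n$ with probability $4^{-n}$, and $Z=0$ otherwise. Give $Z$ an independent fair sign.

We have $E(Z\mid U)=0$ and $E(Z^2\mid U)=1$. With $Y(a)=aZ+\nu$, Assumptions 1–3 hold and $\tau_\alpha=0$.

*Step 3: the two boundaries.* Fix $k>0$ and $i$. Take $t$ from Step 1 with $L=L_i$, and set $N_i=t^{-2}$. Then $2^{4T_i}\le N_i\le2^{6T_i}$, so $\log\log N_i\le3L_i$ and
$$2^{-i}L_i\ge2^i\kappa_{N_i}/3.\tag{S10}$$
For $s\in[t,2t]$, and for $\varrho$ equal to either $|Z|$ or $|X|$, define
$$\Gamma(c)=E\left[\frac{Z^2}{2s\varrho}\,1\{|U-c|\le s\varrho\};\ Z\ne0\right].$$
On $\{U\in J_n,\ |Z|=2^n\}$, we have $|U-k|\le s\varrho$ and $2s\varrho\le4(k+3)|J_n|$. Keeping only the mixture component chosen in Step 1, (S9) gives
$$\Gamma(k)\ge\frac{f_0(k+1)}{128(k+3)}\,2^{-i}L_i.$$

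For $\Gamma(-k)$, the region $U\ge0$ contributes at most $1/(2k)$, since the indicator there forces $s\varrho\ge k$. On $U<0$, we have $|Z|=1$ and $1\le\varrho\le2+|U|$. As $s\le1/2$, the indicator forces $|U+k|\le2s(2+k)$, so this region contributes at most $2+k$. By (S10), uniformly in the choices of $s$ and $\varrho$,
$$\{\Gamma(k)-\Gamma(-k)\}/\kappa_{N_i}\to\infty\qquad(i\to\infty).\tag{S11}$$

*Step 4: conclusion.* With $\varrho=|X|$ and $s=t_{N_i}$, the third coordinate of $b_{N_i}$ is $-q^{-1}\{\Gamma(k)-\Gamma(-k)\}$. This proves (a).

For (b), take $\varrho=|Z|$ and $s=t$. Conditional symmetry of $Z$ gives $E[Z\,1\{U+tZ\le c\}]=-t\Gamma(c)$, and $U+tZ$ has no atoms. Therefore
$$|\tau_\alpha(P_{N_i})-\tau_\alpha(P)|=\frac{t\,|\Gamma(k)-\Gamma(-k)|}{\mathrm{pr}(|U+tZ|\le k)}\ge2\kappa_{N_i}N_i^{-1/2}$$
for all large $i$, by (S11).

The Kullback–Leibler divergence between Bernoulli laws with logits $u$ and $u+x$ is at most $x^2/8$. The divergence between the two samples is thus at most $N_it^2E(Z^2)/8=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Le Cam's two-point inequality gives the bound $(1-1/4)/2=3/8$. ∎

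## S6 Proof of Theorem 5

For the weight (2), the functions $\omega$, $\omega/e$ and $\omega/(1-e)$ again have bounded variation, so the proof of Lemma S1 is unchanged. If $\mathrm{pr}(U=k)=0$, dominated convergence gives
$$\Psi(v)=E\big[We(U)1\{U+v'X\le k\}\big]+v'E\big[We(U)\{1-e(U)\}X\,1\{U\le k\}\big]+o(|v|).\tag{S12}$$
Apply Section S2 to the first term, using the weights $e(U)\tau(X)$ and $e(U)$ and the single boundary $k$. This proves Theorem 1 and (S6) with the stated $b_N$. The proof of Theorem 2 then applies without change.

In Section S4, (S12) multiplies each nonlinear limit by $e(k)$ and alters the vector $l$. In part (a) we still have $\tau_\alpha<k$, and in part (b) the vector $l$ remains bounded in $\delta$. Both arguments therefore apply.

In Section S5, we still have $\tau_\alpha(P)=0$. The integrand of $\Gamma(k)$ gains the factor $e(U)$, which is at least $1/2$ on every $J_n$. The term $\Gamma(-k)$ is replaced by the bounded contribution of the last two terms of (S12). Hence (S11) and Step 4 remain valid. ∎
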